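# Traffic-Preserving Event-Triggered Control: Optimal Moment Stabilization with Finite-State Protocols over Unknown Finite-State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent linear Gaussian control loops that share a network with delivery acknowledgments, where each controller hears only its own packets. A scheduler may use the measurements of its plant, but its transmission attempts must have exactly the statistics prescribed by a given access protocol. For every plant with spectral radius above one and every protocol, we construct such a scheduler that uses no model of the network or of the other loops. On every network, its LQG cost is at most $1+\varepsilon$ times that of the state-independent implementation of the protocol. When the network and all protocols are finite-state, we identify a critical order $\beta^*$. The proposed scheduler bounds all state moments of order below $\beta^*$, and no scheduler and controller with the same traffic bound a moment of order above $\beta^*$. For plants with spectral radius at most one, we prove that event triggering at equal traffic lowers the LQG cost by at most a factor independent of the protocol and the network. For scalar plants of this kind, the best uniform factor is $5+2\sqrt6$.

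## I. Introduction

Event-triggered control saves communication by transmitting when the plant needs it [2]. On a shared network, however, a new triggering rule changes the collisions suffered by every other loop, which complicates the analysis and can cancel the benefit [3], [4]. Balaghiinaloo, Antunes, Mamduhi and Hirche [1] avoid this with *tunable* schedulers. Their attempts depend on the estimation error but look like independent coin tosses to the network. They show that one such scheduler has a smaller LQG cost than actual coin tosses, a property called LQ-consistency.

This leaves open how much can be gained without changing the traffic. It also leaves out protocols with memory, such as backoff, and networks whose hidden state reacts to the loop. Finally, a decentralized scheduler seldom has a model of the other users, so one wants to know how much of the gain survives without one.

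*Contributions:* We consider linear Gaussian loops with reliable acknowledgments, whose controllers observe only their own deliveries.

1. For a plant with spectral radius above one and any protocol, we construct one traffic-preserving scheduler for all networks. It bounds the moment of order $\beta$ whenever an index $\Gamma(\beta)$ is below one. Its cost never exceeds $1+\varepsilon$ times that of the state-independent policy (Theorem 1).
2. If the network and all protocols are finite-state and $\Gamma(\beta)>1$, no policy with this traffic bounds that moment, even a nonlinear one designed for the network (Theorem 2). Knowing the network therefore does not raise the critical moment order (Corollary 1).
3. The ratio of the state-independent LQG cost to the event-triggered one is bounded over all protocols and networks exactly when the spectral radius is at most one. For scalar plants of this kind, the sharp bound is $5+2\sqrt6$ (Theorem 3).

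*Related work:* The closest work is [1]. Its scheduler ignores the state between a collision and the next delivery, so it cannot pass the classical packet-loss threshold [5] when collisions occur. Event-triggered stabilization under packet drops is studied in [6], and stabilization through noisy or timing channels in [7], [8]. These works do not prescribe the law of the attempts. Conditions on products of eigenvalues appear for rate- and power-limited channels in [9], [10]. Stopping a Brownian motion at a time with a prescribed law, without a network, is treated in [11].

Several tools are borrowed. Stochastic thresholds that preserve Gaussianity come from [12], [13]. Lemma 1 is the argument behind Kuhn's theorem [14]. The fractional moments in Section IV are of the type used by Gallager and Arıkan [15]. Lemma 4 is a coupling form of Ville's inequality [16], and mixing over models is standard in universal prediction and investment [17]. The sharp constant combines the rearrangement method of [18], [19] with the fourth-moment inequality for stopped Brownian motion [20] and square-root boundaries [21].

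*Organization:* Section II states the problem and Section III decouples the loops. Section IV defines the index, and Section V constructs the scheduler. Sections VI–VIII contain the main results, examples and conclusions. The lemmas and main results are proved in the Appendix.

*Notation:* The eigenvalues of $A\in\mathbb R^{n\times n}$ are ordered so that $\varrho(A)=|\lambda_1|\ge\dots\ge|\lambda_n|$, and $\Lambda_d=|\lambda_1\cdots\lambda_d|$. The product of the $d$ largest singular values of $A^k$ is $M_d(k)$, with $M_0(k)=1$. Since $M_d(k)$ is the norm of the $d$-th compound matrix of $A^k$,
$$M_d(k)\ge\Lambda_d^k,\qquad M_d(k)^{1/k}\to\Lambda_d. \tag{1}$$
We write $\mathsf E[X;\mathcal A]=\mathsf E[X1_{\mathcal A}]$. In the proofs, $c$ is a positive constant that may change from line to line.

## II. Problem setting

There are $m$ independent loops, possibly different from each other. Omitting the loop index, each obeys
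$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
with independent white Gaussian noises of covariances $W\succ0$ and $V\succ0$. Its cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathsf E[x_k^\top Qx_k+u_k^\top Ru_k],\qquad Q\succeq0,\ R\succ0.$$
The pair $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable.

Let $\bar\Theta$ and $\Theta$ be the stationary prediction and filtering error covariances of the Kalman filter. We take $x_0\sim\mathsf N(0,\bar\Theta)$, independent of the noises. The filtered estimate then satisfies
$$\hat x_k=A\hat x_{k-1}+Bu_{k-1}+\nu_k,\qquad \hat x_{-1}=0,\ u_{-1}=0,$$
where the $\nu_k$ are i.i.d. $\mathsf N(0,\Phi)$ with $\Phi=A\Theta A^\top+W-\Theta$. Let $P$ be the stabilizing solution of the control Riccati equation. Set $H=(B^\top PB+R)^{1/2}$, $K=-H^{-2}B^\top PA$ and $Y=K^\top H^2K$.

### A. Assumptions on the network

In slot $k$, each scheduler chooses an attempt $\delta_k\in\{0,1\}$. The network returns to it a symbol $f_k$ from a finite set. These symbols may depend in any way on the current and past attempts of all loops and on the network's own independent randomness. They do not depend on packet contents.

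The delivery indicator is a known function $\sigma_k=\sigma(\delta_k,f_k)$, with $\sigma(0,\cdot)=0$. A delivered packet carries real numbers and arrives in the same slot. The collision channel of [1] is a special case.

### B. Information structure

The *history* of a loop is $h_k=(\delta_0,f_0,\dots,\delta_{k-1},f_{k-1})$. A *policy* consists of a scheduler and a controller, which may share an independent random seed. The scheduler chooses $\delta_k$ and the packet from $y_{0:k}$, $h_k$ and the seed. The controller chooses $u_k$ from the seed and the contents and times of its own deliveries up to slot $k$.

The network and the other loops form the *environment* of the loop. A history is *reachable* if it has positive probability.

### C. Required characteristics of the schedulers

**Definition 1** (*Protocol*). A protocol is a kernel $\pi(\delta|h)$. A policy *follows* $\pi$ if $\Pr(\delta_k=\delta\,|\,h_k)=\pi(\delta|h_k)$ almost surely for all $k$. □

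The tunable schedulers of [1] have $\pi(1|h_k)=p_k$. Every policy follows some protocol, so Definition 1 classifies policies without excluding any.

**Definition 2** (*Purely stochastic policy*). This policy draws $\delta_k$ from $\pi(\cdot|h_k)$ using independent coins, sends $\hat x_k$, and applies
$$u_k=K\bar x_k,\qquad \bar x_k=\sigma_k\hat x_k+(1-\sigma_k)(A\bar x_{k-1}+Bu_{k-1}),\qquad \bar x_{-1}=0. \tag{2}$$
Its cost is denoted by $J_{ps}$. □

**Definition 3** (*Finite-state setting*). The setting is finite-state if the network and the protocols of all loops can be generated by time-invariant randomized machines with finitely many states. □

The states may be hidden and no ergodicity is required. This covers ALOHA, periodic schedules, capped backoff, rules that react to sensing of earlier slots, and Markov fading with capture.

### D. Problem statement

A loop is *$\beta$-stable*, for $\beta>0$, if $\sup_k\mathsf E|x_k|^\beta<\infty$. Mean square stability is the case $\beta=2$. Given $\pi$, we ask which orders $\beta$ are attainable by policies that follow $\pi$, whether they can be attained without knowing the environment, and how large $J_{ps}/J$ can be.

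## III. Decoupling of the loops

Let $\omega^i$ collect the initial state, noises and seed of loop $i$.

**Lemma 1.** Given $h_k^1,\dots,h_k^m$, the variables $\omega^1,\dots,\omega^m$ and the randomness of the network are independent. The law of $\omega^i$ is its prior conditioned on a set $\mathcal E^i(h_k^i)$. This set is determined by the policy and history of loop $i$, and does not depend on the last feedback symbol.

Consequently, the joint law of the histories depends on the policies only through their protocols. The law of each loop's trajectory depends on the other loops only through their protocols. □

Lemma 1 also applies to one loop and its environment, viewed as a single network.

**Lemma 2.** Let $J_0=\operatorname{tr}(PW)+\operatorname{tr}(Y\Theta)>0$. For every policy,
$$J=J_0+\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathsf E|H(K\hat x_k-u_k)|^2. \tag{3}$$
If $J<\infty$, then $\sum_{k<T}\mathsf E|x_k|^2=O(T)$. □

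An *epoch* starts at $t=-1$ and at every delivery slot $t$. Its length $\tau$ is the time until the next delivery. For an epoch starting at $t$, define
$$z_0=0,\qquad z_{j+1}=Az_j+\nu_{t+j+1},\qquad \Sigma_j=\mathsf E[z_jz_j^\top]. \tag{4}$$
Under (2), $\hat x_{t+j}-\bar x_{t+j}=z_j$ for $j<\tau$.

## IV. A stability index for a protocol

Let $\gamma$ be a sequence of $k$ attempt–feedback pairs continuing a reachable history $h$. It is an *outage* if it contains no delivery. Its probability factors as
$$\Pr(\gamma|h)=\pi(\gamma|h)\,\kappa(\gamma|h).$$
Here $\pi(\gamma|h)$ is the product of the conditional probabilities of the attempts, and $\kappa(\gamma|h)$ is the corresponding product for the feedback symbols.

A *test kernel* $q$ assigns probabilities to the next attempt given the earlier part of $\gamma$ only. Let $q(\gamma)$ be the product of these probabilities. A convex combination of such functions $q(\gamma)$ again comes from a test kernel. For $s>0$, define
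$$I_k^s(h,q)=\sum_{\gamma}\Pr(\gamma|h)\left(\frac{\pi(\gamma|h)}{q(\gamma)}\right)^{s},$$
where the sum runs over outages of length $k$ with positive probability. Taking $h$ over reachable histories, put
$$I_k^{s}(h)=\inf_qI_k^s(h,q),\qquad \bar I_k^s=\inf_q\sup_hI_k^s(h,q).$$
Concatenating test kernels gives $\bar I^s_{k+l}\le\bar I^s_k\bar I^s_l$. Hence
$$\mu(s)=\lim_k(\bar I_k^s)^{1/k}=\inf_k(\bar I_k^s)^{1/k}$$
exists. It depends on the protocol and the environment, but not on the plant.

**Definition 4** (*Stability index*).
$$\Gamma(\beta)=\max_{1\le d\le n}\Lambda_d^{\beta/d}\,\mu(\beta/d). \tag{5}$$
□

**Lemma 3.** Let $\theta=1/(1+s)$.

(i) The probability of an outage of length $k$ after $h$ is at most $I_k^s(h,q)^\theta$, for every $q$.

(ii) Starting from $I_0^s=1$,
$$I^s_{k+1}(h)^\theta=\sum_\delta\pi(\delta|h)\Big(\sum_{f:\,\sigma(\delta,f)=0}\kappa(f|h,\delta)\,I_k^s(h\delta f)\Big)^\theta. \tag{6}$$

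(iii) In a finite-state setting, there are a finite set $\mathcal H$ of reachable histories and a constant $c$ such that $\bar I_k^s\le c\max_{h\in\mathcal H}I_k^s(h)$ for all $k$. In particular, $\mu(s)=\max_h\limsup_kI^s_k(h)^{1/k}$. □

With $\theta=1$, recursion (6) computes the outage probability. For $\theta<1$, the randomness of the environment is still averaged linearly, while the protocol's own randomness enters through a smaller power mean. This reflects the scheduler's freedom to reserve its unfavourable coin tosses for small errors.

## V. Proposed scheduling policy using stochastic thresholds

Throughout this section, $\varrho(A)>1$ and $0<\varepsilon\le1$. Each epoch is divided into blocks. At the start of a block, the scheduler draws a uniformly distributed *label* that is correlated with the error. The label then drives the protocol during the block.

### A. From a label to the attempts

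Enumerate as $q_1,q_2,\dots$ all test kernels of finite length with positive rational entries. Extend each one by restarting it periodically, and put $q_*=\sum_j2^{-j}q_j$. This kernel depends only on the feedback alphabet.

For every environment, $s>0$ and $\eta>\mu(s)$, there is a constant $c$ with
$$\sup_hI_k^s(h,q_*)\le c\,\eta^k\quad\text{for all }k. \tag{7}$$
Indeed, by approximation some $q_j$ of length $l$ has $\sup_hI_l^s(h,q_j)\le\eta^l$. Concatenation gives (7) for $q_j$, since an incomplete last period contributes a bounded factor. Finally, $q_*\ge2^{-j}q_j$.

Given a label $\xi\in(0,1)$, set $\zeta=\xi$ and repeat the following steps in each slot of the block. Here $\pi(\delta)$ is conditioned on the whole history and $q_*(\delta)$ on its part within the block.

1. Solve $G(x)=\zeta$ for $x$, where $G(x)=\sum_\delta\min\{\pi(\delta),\,q_*(\delta)x\}$.
2. Among the actions with $q_*(\delta)x<\pi(\delta)$, choose $\delta$ with probability proportional to $q_*(\delta)$.
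3. Replace $\zeta$ by $q_*(\delta)x/\pi(\delta)$.

**Lemma 4.** Suppose $\xi$ is uniform given the history $h$ at the start of the block. Then the attempts follow $\pi$ in every environment, and the resulting continuation $\gamma$ satisfies
$$\xi\le\pi(\gamma|h)/q_*(\gamma). \tag{8}$$
□

Thus an attempt pattern that $q_*$ predicts much better than the protocol does can occur only with a small label.

### B. From the error to the labels

Block $b\ge0$ has length $L_b=L_0+b$. With $j_b=L_0+\dots+L_{b-1}$, it occupies the slots $t+j_b+1,\dots,t+j_{b+1}$. At its start, the scheduler knows the predicted error $Z_b=A^{L_b}z_{j_b}$. Put $a=2\|A\|$, $\alpha_b=L_b^{-3}$ and
$$g_b(\xi)=\max\Big\{1,\ \max_{1\le d\le n}\big(M_d(L_b)\,\xi/\alpha_b\big)^{1/d}\Big\},$$
$$r_0=(1+\|\Phi\|)^{1/2}a^{L_0},\qquad r_{b+1}=a\,r_b\,g_b(\xi_b).$$
The probability that $Z_b$ stays below a stochastic threshold of scale $r_bg_b(\xi)$ is
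$$\varphi_b(\xi,Z_b)=\exp\Big(-\frac{|Z_b|^2}{2r_b^2g_b(\xi)^2}\Big).$$
The label $\xi_b$ is drawn with density
$$p_b(\xi|Z_b)=\begin{cases}\dfrac{\varphi_b(\xi,Z_b)}{\mathsf E[\varphi_b(\xi,Z_b)\,|\,\xi_{0:b-1}]},&0<\xi<\alpha_b,\\[2ex] \dfrac{1-m_b(Z_b)}{1-\alpha_b},&\alpha_b\le\xi<1,\end{cases} \tag{9}$$
where $m_b(Z_b)=\int_0^{\alpha_b}p_b(\xi|Z_b)\,d\xi$. The expectation refers to the process (4) continued forever, so it does not involve the network.

**Lemma 5.** For $L_0$ large enough, depending only on $A$ and $\varepsilon$, (9) defines probability densities and the labels are i.i.d. uniform. Moreover, for $j_b<j\le j_{b+1}$ and every $\beta>0$,
$$\mathsf E[z_jz_j^\top|\xi_{0:b}]\preceq(1+\varepsilon)\Sigma_j,\qquad \mathsf E[|z_j|^\beta\,|\,\xi_{0:b}]\le c_{n,\beta}\,(a^{L_b}r_b)^\beta. \tag{10}$$
□

**Definition 5** (*Proposed policy*). In each epoch, the scheduler draws labels by (9) and converts them into attempts by steps 1–3. It sends $\hat x_k$ and restarts with fresh randomness after each delivery. The controller is (2). □

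## VI. Main results

**Theorem 1.** Let $\varrho(A)>1$ and $0<\varepsilon\le1$, and let $\pi$ be any protocol. The proposed policy does not depend on the environment, and in every environment:

(i) it follows $\pi$;

(ii) its cost satisfies $J\le(1+\varepsilon)J_{ps}$;

(iii) the loop is $\beta$-stable for every $\beta$ with $\Gamma(\beta)<1$. □

By Lemma 1, any subset of the loops with $\varrho(A)>1$ can adopt this policy without affecting the others.

**Theorem 2.** In a finite-state setting, suppose $\Gamma(\beta)>1$. For every policy that follows $\pi$, $\mathsf E|x_k|^\beta$ grows exponentially along a subsequence. If $\Gamma(2)>1$, every such policy has $J=\infty$. □

**Corollary 1.** In a finite-state setting with $\varrho(A)>1$, let
$$\beta^*=\sup\{\beta>0:\Gamma(\beta)\le1\},\qquad\sup\emptyset=0.$$
The proposed policy makes the loop $\beta$-stable for all $\beta<\beta^*$. No policy that follows $\pi$ does so for any $\beta>\beta^*$. □

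The next result needs no finite-state assumption. It compares an arbitrary policy with the purely stochastic policy for the same protocol in the same environment.

**Theorem 3.**

(i) If $\varrho(A)\le1$, then $J_{ps}\le cJ$ for every policy and environment, where $c$ depends only on the plant and its cost weights.

(ii) If $A=\lambda I$ with $|\lambda|\le1$, one may take $c=5+2\sqrt6$. For every scalar plant with $A=1$, no smaller constant is valid.

(iii) If $\varrho(A)>1$, there are a finite-state setting and a policy with $J<\infty$ and $J_{ps}=\infty$. □

**Remark 1.** The factor three of [2] compares integrator policies with the same mean transmission rate. Part (ii) gives the sharp factor, about $9.90$, when the whole traffic law is the same.

## VII. Examples

For ALOHA with attempt probability $p$ and independent loss probability $\ell$, recursion (6) gives $\mu(s)=(1-p+p\ell^\theta)^{1/\theta}$.

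For an example with memory, let the gaps between attempts be i.i.d. copies of a backoff time $N\in\{1,\dots,\bar N\}$. Let the channel be a hidden good/bad Markov chain with positive transition probabilities. An attempt succeeds exactly in the good state, and acknowledgments are the only feedback. Write $\ell_j$ for the probability that the channel is bad $j$ slots after a bad slot.

After a failed attempt, (6) shows that $\iota_k=I_k^s(h)^\theta$ satisfies
$$\iota_k=\sum_j\Pr(N=j)\,\ell_j^\theta\,\iota_{k-j},\qquad k\ge\bar N.$$
If $x>0$ solves $\mathsf E[x^N\ell_N^\theta]=1$, then $x^k\iota_k$ is a weighted average of its $\bar N$ predecessors. It therefore stays between two positive constants. From any other history, an attempt occurs within $\bar N$ slots, so the growth rate is no larger. Hence $\mu(s)^\theta=1/x$, and $\Gamma(\beta)<1$ is equivalent to
$$\mathsf E\Big[\big(\Lambda_d^{\beta N/d}\,\ell_N\big)^{d/(d+\beta)}\Big]<1,\qquad d=1,\dots,n. \tag{11}$$
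Likewise, $\Gamma(\beta)>1$ if one of these expectations exceeds one.

Take $N$ uniform on $\{1,\dots,16\}$, $\ell_j=0.01$, $A=1.23\,I_n$ and $\beta=2$.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Left side of (11) | 0.85 | 0.88 | 0.94 | 0.98 | 1.02 |

The purely stochastic policy is mean square unstable for every $n$, because $\mathsf E[1.23^{2N}\ell_N]\approx1.39>1$. With identical traffic, the proposed policy is mean square stable for $n\le4$. For $n\ge5$, no policy with this traffic is.

## VIII. Conclusion

For exponentially unstable plants in finite-state settings, we determined the critical moment order under a prescribed protocol. One scheduler attains it without a model of the network. For spectral radius at most one, the gain from event triggering at equal traffic is bounded uniformly over protocols and networks.

Stability at $\beta=\beta^*$ is not decided, and controllers that overhear the channel are not covered. The scheduler establishes a limit and is not an efficient implementation, since $q_*$ is an infinite mixture and the moment bounds have large constants. Theorem 1(ii) also does not assert a strict improvement when $J_{ps}$ is finite.

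## Appendix

### A. Proof of Lemma 1

For a fixed policy, $\delta^i_k$ is a function of $\omega^i$ and $f^i_{0:k-1}$. Let $\mathcal E^i(h)$ be the set of $\omega^i$ that answer the feedback symbols in $h$ with the attempts in $h$. The last feedback symbol plays no role in this set.

By induction over the slots, the event $\{h_k^i=h^i\text{ for all }i\}$ is the intersection of the events $\{\omega^i\in\mathcal E^i(h^i)\}$ with one event involving only the network's randomness. Conditioning independent variables on a product event keeps them independent, which proves the first part.

Given the histories, the next attempts are thus independent with laws $\pi^i(\cdot|h_k^i)$. Together with the network, this determines the law of the histories. The trajectory of loop $i$ is a function of $\omega^i$ and its history, which proves the last claim. ∎

### B. Proof of Lemma 2

Let $J_k$ be the expected stage cost. Observability and $R\succ0$ give $\mathsf E|x_k|^2\le c(1+J_k+\dots+J_{k+n-1})$, which proves the second claim.

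The error $x_k-\hat x_k$ is independent of $(\hat x_k,u_k)$. Completing the square shows that the expected cost over $T$ slots equals
$$T\big(\operatorname{tr}(PW)+\operatorname{tr}(Y\Theta)\big)+\sum_{k<T}\mathsf E|H(K\hat x_k-u_k)|^2+\mathsf E[x_0^\top Px_0]-\mathsf E[x_T^\top Px_T].$$
All terms are finite if either side of (3) is finite. Dropping the last term gives "$\le$" in (3). If $J<\infty$, each interval $[T,T+\sqrt T]$ contains a time $T'$ with $\mathsf E|x_{T'}|^2=O(\sqrt T)$. Using the identity at $T'$ gives "$\ge$". ∎

### C. Proof of Lemma 3

(i) Hölder's inequality bounds the outage probability by
$$I_k^s(h,q)^\theta\Big(\sum_\gamma\kappa(\gamma|h)q(\gamma)\Big)^{1-\theta}.$$
The last sum is at most one.

(ii) The kernels used after different first pairs $(\delta,f)$ can be optimized separately. For the first attempt, Hölder's inequality gives
$$\min_q\sum_\delta\pi(\delta)^{1+s}q(\delta)^{-s}b_\delta=\Big(\sum_\delta\pi(\delta)b_\delta^\theta\Big)^{1/\theta}\qquad(b_\delta\ge0).$$

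(iii) By Lemma 1, $\kappa$ is generated by the finite machine formed by the network and the other protocols. Each of $\pi(\gamma|h)$ and $\kappa(\gamma|h)$ is an average over the current state of its machine, with weights determined by $h$. Group the reachable histories by the supports of these two weight vectors, and let $\mathcal H$ contain one representative of each group.

If $h'$ represents $h$, the weights of $h$ are at most a constant multiple of those of $h'$, uniformly in $h$. Thus $I_k^s(h,q)\le c\,I_k^s(h',q)$ for all $k$ and $q$. Now take $q$ to be the average of optimal kernels for the members of $\mathcal H$. This loses at most a further factor $|\mathcal H|^s$. The formula for $\mu$ follows because $I^s_k(h)\le\bar I^s_k$. ∎

### D. Proof of Lemma 4

The function $G$ is continuous and increases strictly from $0$ until it reaches $1$. If $\zeta$ is uniform, then $x$ has density $G'$, and $(x,\delta)$ has joint density $q_*(\delta)1\{q_*(\delta)x<\pi(\delta)\}$. Hence $\delta$ has law $\pi$, and the new $\zeta$ is uniform given $\delta$. By Lemma 1, it remains uniform given the feedback. Induction proves that the attempts follow $\pi$.

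Since $G(x)\le x$, each step multiplies $\zeta$ by at least $q_*(\delta)/\pi(\delta)$. The final value of $\zeta$ is below one, which gives (8). ∎

### E. Proof of Lemma 5

Put $\varepsilon_b=2^{1+n/2}\alpha_b(1+nL_b\ln a)$. Since $\sum_b\varepsilon_b=O(1/L_0)$, we can choose $L_0$ so that $\sum_b\varepsilon_b\le\varepsilon/(1+\varepsilon)$.

Given $\xi_{0:b-1}$, let $\mathsf G_b$ be the prior law of the innovations multiplied by
$$\prod_{i<b:\ \xi_i<\alpha_i}\varphi_i(\xi_i,Z_i)$$
and normalized. It is centred Gaussian. Each factor can only decrease covariance matrices, and factor $i$ forces $\operatorname{Cov}(Z_i)\preceq r_i^2g_i(\xi_i)^2I$.

*Covariance bound.* We claim that $\operatorname{Cov}(z_{j_b})\preceq r_b^2I$ under $\mathsf G_b$. This is trivial for $b=0$. Assume it for $b$. Under $\mathsf G_{b+1}$,
$$\operatorname{Cov}(Z_b)\preceq r_b^2g_b(\xi_b)^2I.$$
For $\xi_b<\alpha_b$, the new factor enforces this. Otherwise it follows from $g_b(\xi_b)\ge\|A^{L_b}\|$. The innovations within block $b$ retain their prior law and are independent of $Z_b$. They add
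$$\Sigma_{L_b}\preceq\|\Phi\|a^{2L_b}I\preceq r_b^2I,$$
because $r_b\ge a^br_0$. As $g_b\ge1$ and $a^2\ge2$, the claim holds for $b+1$.

*Validity of (9).* We show by induction that $m_b\le\varepsilon_b$. By Bayes' rule, the law of the innovations given $\xi_{0:b-1}$ is proportional to $\mathsf G_b$ times
$$\prod_{i<b:\ \xi_i\ge\alpha_i}(1-m_i(Z_i))\in\Big[\frac1{1+\varepsilon},1\Big].$$
Its density with respect to $\mathsf G_b$ therefore lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. Let $s_1\ge\dots\ge s_n$ be the singular values of $A^{L_b}$ and let $g=g_b(\xi)$. The covariance bound and Gaussian integration give
$$\mathsf E[\varphi_b(\xi,Z_b)|\xi_{0:b-1}]\ge\frac12\prod_{i=1}^n\Big(1+\frac{s_i^2}{g^2}\Big)^{-1/2}\ge\frac{2^{-1-n/2}}{\max_{0\le d\le n}M_d(L_b)g^{-d}}.$$
For $\xi<\alpha_b$, the last denominator is at most $\min\{a^{nL_b},\alpha_b/\xi\}$. Since $\varphi_b\le1$,
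$$m_b\le2^{1+n/2}\int_0^{\alpha_b}\min\{a^{nL_b},\alpha_b/\xi\}\,d\xi=\varepsilon_b.$$
So (9) is a probability density. Its conditional mean given $\xi_{0:b-1}$ equals one on both branches, and the labels are i.i.d. uniform.

*Moments.* Given $\xi_{0:b}$, the law of the innovations is at most $(1+\varepsilon)\mathsf G_{b+1}$. Under $\mathsf G_{b+1}$, the covariance of $z_j$ is at most $\Sigma_j$. It is also at most $(\|A\|^{2L_b}+1)r_b^2I\preceq a^{2L_b}r_b^2I$. Both bounds in (10) follow. ∎

### F. Proof of Theorem 1

Consider an epoch starting at $t$, and condition on its initial history. The subsequent innovations and labels are independent of that history and of the environment's randomness. Until the next delivery, the traffic depends on these innovations only through the labels. This has two consequences:

- Each label is uniform given the earlier labels and traffic.
- For $j\le j_{b+1}$, the event $\{\tau>j\}$ is conditionally independent of $z_j$ given $\xi_{0:b}$.

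The first fact and Lemma 4 prove (i). The second fact and (10) give
$$\mathsf E[z_j^\top Yz_j;\tau>j]\le(1+\varepsilon)\operatorname{tr}(Y\Sigma_j)\Pr(\tau>j).$$
For the purely stochastic policy, the left side equals $\operatorname{tr}(Y\Sigma_j)\Pr(\tau>j)$, and the traffic law is the same. Summing over epochs and using (3) proves (ii).

For (iii), let $\mathcal O_b$ be the event that block $b$ is an outage. Condition on the earlier labels and on the history $h$ at the start of the block. By (8) and Lemma 3(i),
$$\mathsf E[g_b(\xi_b)^\beta;\mathcal O_b]\le I_{L_b}^\beta(h,q_*)^{1/(1+\beta)}+\sum_{d=1}^n\big(L_b^3M_d(L_b)\big)^{\beta/d}I_{L_b}^{\beta/d}(h,q_*).$$
The assumptions $\Gamma(\beta)<1$ and $\varrho(A)>1$ imply $\mu(\beta)<1$. By (1) and (7), the right side is at most $c\eta^{L_b}$ for some $\eta\in(0,1)$, uniformly in $h$ and $b$.

For $j_b<j\le j_{b+1}$, (10) and successive conditioning now give
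$$\mathsf E[|z_j|^\beta;\tau>j]\le c\,a^{\beta L_b}\,\mathsf E[r_b^\beta;\tau>j_b]\le c^{\,b+1}\eta^{j_b}.$$
Since $j_b\ge b(b-1)/2$, the series $\sum_bL_bc^{\,b+1}\eta^{j_b}$ converges. Summing over the possible starting times of the epoch containing slot $k$ gives $\sup_k\mathsf E|\hat x_k-\bar x_k|^\beta<\infty$.

Finally, $x_k-\hat x_k\sim\mathsf N(0,\Theta)$, the matrix $A+BK$ is Schur, and
$$x_{k+1}=(A+BK)x_k-BK(x_k-\bar x_k)+w_k.$$
Hence the loop is $\beta$-stable. ∎

### G. Proof of Theorem 2

Choose $d$ with $\Lambda_d^s\mu(s)>1$, where $s=\beta/d$. By Lemma 3(iii), some reachable history $h$, of length $t$, satisfies $I^s_k(h)\ge\mu(s)^k/c$ for infinitely many $k$.

Fix any policy following $\pi$. Run it with the feedback symbols of $h$ and with no deliveries afterwards, and let $X$ be the resulting state at time $t+k$. Then $X$ is a function of the loop's own variables $\omega$. It equals $x_{t+k}$ whenever $h$ is followed by an outage of length $k$.

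In this run, the controller receives no packet that depends on $w_{t-1}$, where $w_{-1}=x_0$. Thus $X=A^kw_{t-1}+X'$, and $w_{t-1}$ is independent of $X'$ and $\mathcal E(h)$ jointly. Projecting on the $d$ leading left singular vectors of $A^k$ and using (1) gives
$$\Pr(|X|\le r\,|\,h)\le c\,r^d\Lambda_d^{-k}.$$
For $\psi=\max\{1,|X|\}^{-d}$, it follows that
$$\mathsf E[\psi|h]\le\int_1^\infty y^{-2}\min\{1,cy\Lambda_d^{-k}\}\,dy\le c(1+k)\Lambda_d^{-k}. \tag{12}$$

Define
$$q(\gamma)=\frac{\mathsf E[\psi;\mathcal E(h\gamma)]}{\mathsf E[\psi;\mathcal E(h)]}.$$
The two possible next attempts partition $\mathcal E(h\gamma)$, and feedback does not change this set. Hence $q$ is a test kernel. By Lemma 1,
$$\mathsf E[\psi|h\gamma]=\mathsf E[\psi|h]\,\frac{q(\gamma)}{\pi(\gamma|h)}.$$
Apply Jensen's inequality to $\psi^{-s}$ given each outage $\gamma$, and sum over outages. With (12), this yields
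$$\mathsf E[\max\{1,|x_{t+k}|\}^\beta\,|\,h]\ge\mathsf E[\psi|h]^{-s}I_k^s(h,q)\ge\frac{\Lambda_d^{sk}I_k^s(h)}{c(1+k)^s}.$$
The right side grows exponentially along a subsequence, and $\Pr(h)>0$. The assertion about $J$ follows from Lemma 2. ∎

### H. Proof of Corollary 1

For $\beta>\beta^*$, Theorem 2 applies. For $\beta'<\beta^*$, choose $\beta>\beta'$ with $\Gamma(\beta)\le1$, and put $\vartheta=\beta'/\beta$. Then $\mu(\beta)\le\varrho(A)^{-\beta}<1$. Hölder's inequality gives
$$I_k^{\vartheta s}(h,q)\le I_k^s(h,q)^\vartheta\,\Pr(\text{outage of length }k\,|\,h)^{1-\vartheta}.$$
Bounding the last probability by Lemma 3(i), we obtain
$$\Gamma(\beta')\le\Gamma(\beta)^\vartheta\mu(\beta)^{(1-\vartheta)/(1+\beta)}<1.$$
Theorem 1 now applies. ∎

### I. Proof of Theorem 3

Truncate the epochs at a horizon $T$. For one epoch, condition on the seed, the environment's randomness and the measurements up to its start. Its length $\tau$ is then a bounded stopping time for the Kalman innovations. On $\{\tau>j\}$,
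$$H(K\hat x_{t+j}-u_{t+j})=HKz_j-b_j$$
with deterministic vectors $b_j$, whatever the controller. Define
$$S_j=\Pr(\tau>j),\qquad e_j=\mathsf E[|HKz_j-b_j|^2;\tau>j],\qquad\bar e_j=\operatorname{tr}(Y\Sigma_j).$$
The purely stochastic policy has the same law of delivery times. Summing over epochs and using (3), we see that $J_{ps}\le cJ$ follows from
$$\sum_{j\ge0}S_j(J_0+\bar e_j)\le c\sum_{j\ge0}(J_0S_j+e_j). \tag{13}$$

*Part (i).* We have $\bar e_j=\sum_{l<j}\|HKA^l\Phi^{1/2}\|_F^2$. By the Jordan form, either these summands decay geometrically, or $\bar e_j$ is asymptotic to a positive multiple of a power of $j$. In both cases,
$$D=\sup_j\frac{J_0+\bar e_j}{J_0+\bar e_{\lfloor j/2\rfloor}}<\infty.$$

Let a real variable $X$ be the sum of a Gaussian of variance $\varsigma^2$ and an independent variable. Its density is bounded by the maximum of that Gaussian density. Placing the mass of an event as close to zero as this bound allows gives $\mathsf E[X^2;\mathcal A]\ge\frac12\varsigma^2\Pr(\mathcal A)^3$.

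Put $i=\lfloor j/2\rfloor$. Apply this inequality to each coordinate of $HKz_j-b_j$, conditionally on $\tau>i$. The later innovations are independent of the past, and $j-i\ge i$. So whenever $S_i>0$,
$$e_j\ge\tfrac12\,\bar e_i\,S_j^3/S_i^2.$$
If $S_j\ge S_i/(4D)$, this gives $S_j(J_0+\bar e_j)\le32D^3(J_0S_j+e_j)$. Otherwise, $S_j(J_0+\bar e_j)\le\frac14S_i(J_0+\bar e_i)$. Each $i$ arises from two values of $j$. Summing over $j$ proves (13) with $c=64D^3$.

*Part (ii), reduction.* Put $\chi=5+2\sqrt6$. If $\lambda=0$, then $Y=0$ and the claim is trivial. Otherwise, $Y\preceq\lambda^2P$ and $\Phi\preceq W$, so $\operatorname{tr}(Y\Phi)\le\lambda^2J_0$. Treating the coordinates of $HKz_j$ separately, it suffices to prove
$$\sum_jS_j\bar e_j\le\chi\sum_je_j+\frac{\chi-1}{2\lambda^2}\sum_jS_j \tag{14}$$
for a scalar process $z_{j+1}=\lambda z_j+\nu_{j+1}$ with unit noise variance and unit weight.

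We may take $b_j=0$. To see this, let $\tau^*$ stop at symmetric thresholds chosen to reproduce the probabilities $S_j$. Let $\phi_j$ and $\phi_j^*$ be the subdensities of $z_j$ on $\{\tau>j\}$ and $\{\tau^*>j\}$. We claim that $\phi_j^*$ is even and unimodal, and that
$$\int_{\mathcal A}\phi_j\le\int_{\mathcal A^*}\phi_j^*$$
for every Borel set $\mathcal A$, where $\mathcal A^*$ is the centred interval of the same length.

The two laws agree before the first decision, and each operation preserves the claim:

- Scaling by $\lambda$ preserves it directly.
- Gaussian convolution preserves it by the Riesz inequality [22]. This states that $\iint f(x)g(x-y)l(y)\,dx\,dy$ does not decrease when the three nonnegative functions are replaced by their symmetric decreasing rearrangements. We also use that convolutions of even unimodal functions are even and unimodal.
- Stopping preserves it, since the new right side is the minimum of $S_j$ and the old right side.

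Both subdensities have mass $S_j$. Taking intervals centred at $b_j$ and integrating the tails gives $e_j\ge\mathsf E[z_j^2;\tau^*>j]$.

*Part (ii), the bound.* Let $\mathbb B$ be a standard Brownian motion and $U$ a bounded stopping time. Then
$$\mathsf E\,\mathbb B_U^4=6\,\mathsf E\int_0^U\mathbb B_t^2\,dt,\qquad \mathsf E[\mathbb B_U^4-6U\mathbb B_U^2+3U^2]=0. \tag{15}$$
By Cauchy–Schwarz, $x=(\mathsf E\,\mathbb B_U^4/\mathsf E\,U^2)^{1/2}$ satisfies $x^2-6x+3\le0$. Hence $x\ge x_*=3-\sqrt6$. Since $3/x_*^2=\chi$,
$$\mathsf E\int_0^U(\chi\mathbb B_t^2-t)\,dt\ge0.$$

Represent $z_j=\lambda^j\mathbb B_{t_j}$, where $t_0=0$ and $\Delta_j=t_{j+1}-t_j=\lambda^{-2(j+1)}$. Taking $U=t_{\tau^*\wedge N}$ gives, for every $N$,
$$\sum_{j<N}\Delta_j\,\mathsf E\Big[\chi\mathbb B_{t_j}^2-t_j+\frac{\chi-1}2\Delta_j;\ \tau^*>j\Big]\ge0.$$
The weights $\lambda^{2j}/\Delta_j$ are positive and nonincreasing. By Abel summation, the sum remains nonnegative after its terms are multiplied by them. This proves (14).

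*Part (ii), sharpness.* Let $U_*=\inf\{t:\mathbb B_t^2=x_*(1+t)\}$. Suppose $\mathsf E\,U_*^2<\infty$. Dominated convergence then permits optional stopping at $U_*$. The martingale $\mathbb B_t^2-t$ gives $\mathsf E[1+U_*]=1/(1-x_*)$, and the second identity in (15) becomes $-3=0$. Therefore $\mathsf E\,U_*^2=\infty$.

For $U=U_*\wedge N$, we obtain
$$\frac{\mathsf E\int_0^Ut\,dt}{\mathsf E\int_0^U\mathbb B_t^2\,dt}\ge\frac{3\,\mathsf E\,U^2}{x_*^2\,\mathsf E(1+U)^2}\longrightarrow\chi\qquad(N\to\infty).$$

Now take one scalar loop with $A=1$ on a lossless link, with controller (2). In each epoch, write $z_j=(l\Phi)^{1/2}\mathbb B_{j/l}$, where the scheduler fills in the path with private Brownian bridges. Let it transmit at $\tau=\lceil lU\rceil$. By (3) and the renewal-reward theorem, $J-J_0$ and $J_{ps}-J_0$ grow linearly in $l$, and $J_{ps}/J$ tends to the quotient on the left above. Hence $\chi$ cannot be reduced.

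*Part (iii).* Take a lossless link and a constant attempt probability $p$ with
$$\varrho(A)^{-2}<1-p<\varrho(A)^{-2n/(n+2)}.$$
By (6), $\mu(s)=(1-p)^{1+s}$, so $\Gamma(2)\le\varrho(A)^2(1-p)^{1+2/n}<1$. The bound on $\hat x_k-\bar x_k$ in Appendix F and (3) give $J<\infty$ for the proposed policy. For the purely stochastic policy, $\mathsf E|x_k|^2\ge(1-p)^k\operatorname{tr}(A^k\bar\Theta A^{k\top})$ grows exponentially. Thus $J_{ps}=\infty$ by Lemma 2. ∎
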